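\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\begin{document}

\title{The Error Bound of Bilateral Random Projections from One Linear Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bilateral random projection (BRP) is the randomized low-rank approximation with which Zhou and Tao accelerate the decomposition GoDec. Their analysis of BRP rests on a deterministic bound for the error in spectral norm. We prove this bound at full strength and without auxiliary lemmas. The error is attained on a vector annihilated by the sketch, and solving that linear equation for the leading coordinates of the vector gives the bound. We then apply the result to the power scheme. The bound stated for it by Zhou and Tao can fail, but it holds for the projected approximation, and it holds for their approximation up to a factor below $2$. An appendix gives a short proof of a local linear rate for GoDec with noise.
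\end{abstract}

\section{Introduction}

Large data matrices are often modeled as $X=L+S+G$, the sum of a low-rank part, a sparse part and noise. GoDec \cite{ZT} estimates $L$ and $S$ in turn. The expensive step is a singular value decomposition (SVD) in every update of $L$, and BRP \cite{ZT,BRP} replaces it by a few products with thin matrices. The accuracy of this replacement is guaranteed by the deterministic error bound \cite[Theorem 5]{ZT}.

No theorem of \cite{ZT} is labeled as the main one. We give that role to Theorem 5, because it is the quantitative result from which Theorems 6--9 there are derived. Of the others, Theorem 1 records that the objective decreases, Theorems 2 and 3 are quoted from \cite{LM}, Theorem 4 describes the effect of noise qualitatively, and Theorem 10 transfers an earlier guarantee for greedy methods.

The bound is an instance of the structural bound of randomized linear algebra, surveyed recently in \cite[Section 4.4]{EKN}. We know three ways of proving such bounds. Firstly, Halko, Martinsson and Tropp \cite[Theorem 9.1]{HMT} pass to a subspace of the sketch, compute its projector in block form, and estimate the blocks in the semidefinite order. Zhou and Tao follow this route and import four auxiliary results for it. Secondly, the error can be analyzed with Schur complements or parallel sums \cite{MT,TW}.

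Thirdly, Boutsidis, Drineas and Magdon-Ismail \cite[Lemma 3.1]{BDM} use the optimality of orthogonal projection in spectral norm, exhibit a competing approximation, expand its residual, and apply a matrix Pythagoras inequality \cite[Lemma 2.1]{BDM}. This is the simplest earlier proof known to us, and the closest to ours. Their lemma yields the BRP bound when applied to $X^T$ with the test matrix $XA$, where $A$ is the starting matrix of BRP.

\subsection{Main Contributions}

Our proof takes the dual view to \cite{BDM}: it examines a vector orthogonal to the sketch. Orthogonality is a linear equation, and the matrix in the error bound appears when the equation is solved. The competing approximation, the optimality principle and the matrix Pythagoras inequality all become unnecessary. So do block inverses and the semidefinite order. The saving is large against \cite{ZT,HMT}. It is smaller against \cite{BDM}, whose proof is already short and whose lemma covers other situations too.

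Working on the kernel of the measurements is a classical idea in information-based complexity and compressed sensing. See in particular \cite{HKNPU}, where a related upper bound (Proposition 10) is proved through a least squares estimator and the triangle inequality. Our contribution is to obtain the exact sum-of-squares bound by direct elimination on the kernel.

Section II describes BRP. Section III states the bound, together with a correction to its power scheme version, and Section IV contains the proofs. The main proof consists of identity (\ref{E:proj}) and Section IV-A. The Appendix is independent of the rest.

\section{Bilateral Random Projection}

Let $X\in\mathbb R^{m\times n}$ with $m\geq n$, and let $A\in\mathbb R^{n\times(r+p)}$ be the starting matrix, called $A_1$ in \cite{ZT}. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\dagger$ for the pseudoinverse.

\subsection{Closed form}

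BRP computes
\begin{equation}\label{E:brp}
A_2=XA,\qquad Y_2=X^TA_2,\qquad Y_1=XY_2,\qquad L=Y_1\left(A_2^TY_1\right)^\dagger Y_2^T.
\end{equation}
This is the approximation of \cite{ZT} whenever the inverse used there exists. Since $A_2^TY_1=Y_2^TY_2$, we have
\begin{equation}\label{E:proj}
L=XP,
\end{equation}
where $P=Y_2(Y_2^TY_2)^\dagger Y_2^T$ is the orthogonal projector onto the range of the sketch $Y_2=X^TXA$.

\subsection{Power scheme}

For an integer $q\geq0$, put $s=2q+1$ and $\tilde X=(XX^T)^qX$. Applying (\ref{E:brp}) to $\tilde X$ gives $\tilde L=\tilde X\tilde P$, where $\tilde P$ projects onto the range of $\tilde X^T\tilde XA$. The power scheme of \cite{ZT} returns $L_q=\tilde L^{1/s}$, which has the singular vectors of $\tilde L$ and the $s$-th roots of its singular values.

\section{Approximation Error Bounds}

Let $\lambda_1\geq\dots\geq\lambda_n$ be the singular values of $X$, and fix $1\leq r\leq n-1$. Split the SVD as
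\[
X=U_1\Lambda_1V_1^T+U_2\Lambda_2V_2^T,\qquad \Lambda_1={\rm diag}(\lambda_1,\dots,\lambda_r),
\]
and set $B_1=V_1^TA$ and $B_2=V_2^TA$.

\begin{theorem}\label{T:main}
{\rm\textbf{(Deterministic error bound} \cite[Theorem 5]{ZT}\textbf{)}}
If $\lambda_r>0$ and $B_1$ has rank $r$, then the approximation (\ref{E:brp}) satisfies
\[
\|X-L\|^2\leq\|F\|^2+\|\Lambda_2\|^2,\qquad\text{where } F=\Lambda_2^2B_2B_1^\dagger\Lambda_1^{-1}.
\]
\end{theorem}

The proof is in Section IV-A.

In \cite{ZT}, $A$ is standard Gaussian and $p\geq2$. Then $B_1$ is a standard Gaussian $r\times(r+p)$ matrix and has rank $r$ almost surely. The condition $\lambda_r>0$ is implicit there in the use of $\Lambda_1^{-1}$. Theorem \ref{T:main} therefore contains the original statement, and it also allows non-Gaussian $A$ and any $p\geq0$.

For the power scheme, define
\[
\beta=\left(\left\|\Lambda_2^{2s}B_2B_1^\dagger\Lambda_1^{-s}\right\|^2+\left\|\Lambda_2^s\right\|^2\right)^{1/(2s)}.
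\]

\begin{theorem}\label{T:power}
{\rm\textbf{(Error bounds for the power scheme)}}
Under the hypotheses of Theorem \ref{T:main},
\[
\|X-X\tilde P\|\leq\beta\qquad\text{and}\qquad\|X-L_q\|\leq2^{1-1/s}\beta.
\]
\end{theorem}

The proof is in Section IV-B.

Theorem 6 of \cite{ZT} asserts $\|X-L_q\|\leq\beta$. The argument given there applies to $X\tilde P$, which in general differs from $L_q$, and the assertion itself can fail.

\begin{proposition}\label{P:counter}
{\rm\textbf{(An extra factor is needed)}}
For $r=1$, $p=2$ and $q=5$, there is an invertible $4\times4$ matrix $X$ such that $\|X-L_q\|>\beta$ with positive probability when $A$ is standard Gaussian.
\end{proposition}

The proof is in Section IV-C.

The average and deviation bounds \cite[Theorems 7--9]{ZT} come from inserting Gaussian estimates of \cite{HMT} into the deterministic bounds. We neither simplify nor repeat that step. Their printed forms need correction: $\|\Lambda_2^2\|_F$ equals $(\sum_{i>r}\lambda_i^4)^{1/2}$, and in Theorem 9 the terms $\|\Lambda_2\|$ and $\|\Lambda_1^{-1}\|_F$ equal $\lambda_{r+1}$ and $(\sum_{i\leq r}\lambda_i^{-2})^{1/2}$. Theorem 8 also relies on Theorem 6.

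\section{Proofs of the Error Bounds}

\subsection{Proof of Theorem \ref{T:main}}

\begin{IEEEproof}
Take a unit vector $x$, and put $z=(I-P)x$ and $z_i=V_i^Tz$. Then $\|z_2\|\leq\|z\|\leq1$, and $(X-L)x=Xz$ by (\ref{E:proj}). The vector $z$ is orthogonal to the columns of $X^TXA$, that is,
\[
B_1^T\Lambda_1^2z_1+B_2^T\Lambda_2^2z_2=0.
\]
Multiply on the left by $\Lambda_1^{-1}(B_1^\dagger)^T$. Since $B_1B_1^\dagger=I$, this gives
\begin{equation}\label{E:key}
\Lambda_1z_1=-F^Tz_2.
\end{equation}
Therefore
\[
\|(X-L)x\|^2=\|\Lambda_1z_1\|^2+\|\Lambda_2z_2\|^2=\|F^Tz_2\|^2+\|\Lambda_2z_2\|^2\leq\|F\|^2+\|\Lambda_2\|^2,
\]
as required.
\end{IEEEproof}

Because (\ref{E:key}) is an identity, a sharper bound takes only one more line. With $W=(I-\lambda_{r+1}^2\Lambda_1^{-2})^{1/2}$,
\[
\|Xz\|^2\leq\|\Lambda_1z_1\|^2+\lambda_{r+1}^2\left(1-\|z_1\|^2\right)=\|W\Lambda_1z_1\|^2+\lambda_{r+1}^2\leq\|FW\|^2+\lambda_{r+1}^2.
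\]
This recovers, for BRP, one of the refinements of Diouane, G\"urol, Scotto Di Perrotolo and Vasseur \cite[Theorem 3.8]{DGSV}.

\subsection{Proof of Theorem \ref{T:power}}

The second bound uses the spectral norm case of an inequality of Joci\'c. Rectangular matrices reduce to square ones by padding with zeros.

\begin{proposition}\label{P:jocic}
{\rm(Joci\'c \cite{Jocic})} For real matrices $M,N$ of the same size, an integer $q\geq0$ and $s=2q+1$,
\[
\|M-N\|^s\leq2^{s-1}\left\|M(M^TM)^q-N(N^TN)^q\right\|.
\]
\end{proposition}

\begin{IEEEproof}[Proof of Theorem \ref{T:power}]
The matrix $\tilde X$ has the singular vectors of $X$ and the singular values $\lambda_i^s$. Theorem \ref{T:main} thus gives $\|\tilde X-\tilde L\|\leq\beta^s$.

Let $z$ be a unit vector with $\tilde Pz=0$, and let $w_i$ be its coordinates in the basis of right singular vectors. Jensen's inequality, used as in \cite[Proposition 8.6]{HMT}, yields
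\[
\|Xz\|^{2s}=\Big(\sum_i\lambda_i^2w_i^2\Big)^s\leq\sum_i\lambda_i^{2s}w_i^2=\|(\tilde X-\tilde L)z\|^2\leq\beta^{2s}.
\]
This is the first bound. For the second, Proposition \ref{P:jocic} with $M=X$ and $N=L_q$ gives $\|X-L_q\|^s\leq2^{s-1}\|\tilde X-\tilde L\|\leq2^{s-1}\beta^s$.
\end{IEEEproof}

\subsection{Proof of Proposition \ref{P:counter}}

\begin{IEEEproof}
Here $s=11$. For $0<\delta<1$, take
\[
X={\rm diag}(1,\delta,\delta,\delta),\qquad A=\left[\,e_1+\sqrt{15}\,\delta^{-22}e_2,\ e_3,\ e_4\,\right].
\]
Then $B_1=(1,0,0)$ and $\beta^2=(15+\delta^{22})^{1/11}$. The range of $\tilde P$ has the orthonormal basis $v=(e_1+\sqrt{15}\,e_2)/4$, $e_3$, $e_4$.

As $\delta\to0$ we have $X\to e_1e_1^T$ and $\tilde L\to\frac14e_1v^T$. The map $M\mapsto M^{1/s}$ is continuous by Proposition \ref{P:jocic}, so $L_q\to a\,e_1v^T$ with $a=4^{-1/11}$. Now $(8/7)^{11}>4$ gives $a>7/8$, and $1.3^{11}>15$. Hence
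\[
\lim_{\delta\to0}\|X-L_q\|^2=1-\frac a2+a^2>\frac{85}{64}>1.3>15^{1/11}=\lim_{\delta\to0}\beta^2.
\]
Fix $\delta$ so small that $\|X-L_q\|>\beta$. Both sides are continuous in $A$ near the chosen matrix, since $B_1$ and $\tilde X^T\tilde XA$ have full rank. The inequality thus holds on a nonempty open set, which has positive Gaussian measure.
\end{IEEEproof}

\section*{Appendix: Local Convergence of GoDec}

Theorem 4 of \cite{ZT} says qualitatively that moderate noise slows the linear convergence of GoDec without destroying it. We prove a precise statement of this kind. Its hypotheses differ from the transversality assumed in \cite{ZT}, so it complements that theorem and does not reprove it. Related rates for matrix completion are obtained in \cite{LV,VCR} by expanding the truncated SVD. The proof below uses the Eckart--Young theorem instead.

With exact SVDs, GoDec takes $L_t$ to be a rank-$r$ truncated SVD of $X-S_{t-1}$, and forms $S_t$ by keeping the $k$ entries of $X-L_t$ of largest modulus. Let $\mathcal P_\Omega$ keep the entries in a set $\Omega$ and set the others to zero. Consider a fixed point $(\bar L,\bar S)$ with ${\rm rank}(\bar L)=r$ and $\bar S=\mathcal P_\Omega(X-\bar L)$, where $|\Omega|=k$. Assume that the entries of $X-\bar L$ in $\Omega$ are strictly larger in modulus than those outside. Write $\lambda_i(Z)$ for the $i$-th singular value of $Z$, and set
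\[
G=X-\bar L-\bar S,\qquad\gamma=\frac{\|G\|}{\lambda_r(\bar L)},\qquad
c=\limsup_{\substack{H\to\bar L,\ H\neq\bar L\\ {\rm rank}(H)\leq r}}\frac{\|\mathcal P_\Omega(H-\bar L)\|_F}{\|H-\bar L\|_F}.
\]
Thus $\gamma$ measures the noise, and $c$ measures the coherence between the low-rank and sparse structures.

\begin{theorem}
{\rm\textbf{(Local linear rate with noise)}}
Suppose that $c^2+\gamma<1$, and let $c^2/(1-\gamma)<\rho<1$. Once an iterate $L_t$ with $t\geq1$ is close enough to $\bar L$, that step and all later ones satisfy
\[
\|L_{t+1}-\bar L\|_F\leq\rho\|L_t-\bar L\|_F,\qquad\|S_t-\bar S\|_F\leq\|L_t-\bar L\|_F.
\]
\end{theorem}

\begin{IEEEproof}
Let $K$ be a rank-$r$ truncated SVD of a matrix $Z$ with $\lambda_r(Z)>0$, and put $g(Z)=\lambda_{r+1}(Z)/\lambda_r(Z)$. Every $H$ of rank at most $r$ satisfies
\begin{equation}\label{E:reach}
2\langle Z-K,H-K\rangle\leq g(Z)\|H-K\|_F^2,
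\end{equation}
an inequality familiar from sets of positive reach \cite{Federer}. Indeed, if $g(Z)=0$ then $Z=K$. Otherwise put $R=(Z-K)/g(Z)$. Since $\|R\|=\lambda_r(Z)$, the matrix $K$ is also a truncated SVD of $K+R$. Eckart--Young gives $\|R\|_F^2\leq\|R-(H-K)\|_F^2$, which expands to (\ref{E:reach}).

Let $D_t=L_t-\bar L$. For small $D_t$ the thresholding selects $\Omega$, so $S_t=\bar S-\mathcal P_\Omega D_t$. This proves the bound on $S_t$, and it shows that $Z_t=X-S_t$ equals $\bar L+G+\mathcal P_\Omega D_t$. Apply (\ref{E:reach}) with $(Z,K,H)=(\bar L+G,\bar L,L_{t+1})$ and with $(Z,K,H)=(Z_t,L_{t+1},\bar L)$, and add. The terms containing $G$ cancel, leaving
\[
\Big(1-\frac{\gamma+g(Z_t)}2\Big)\|D_{t+1}\|_F^2\leq\langle\mathcal P_\Omega D_t,D_{t+1}\rangle\leq\|\mathcal P_\Omega D_t\|_F\|\mathcal P_\Omega D_{t+1}\|_F.
\]
As $D_t\to0$ we have $g(Z_t)\to\gamma<1$, so this inequality forces $D_{t+1}\to0$. By the definition of $c$, its right side is then at most $(c^2+o(1))\|D_t\|_F\|D_{t+1}\|_F$. Hence $\|D_{t+1}\|_F\leq\rho\|D_t\|_F$ whenever $D_t$ lies in a sufficiently small ball, and the iterates remain in that ball.
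\end{IEEEproof}

\end{document}
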